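# The Price of Trusting the Log: Optimal Offline Attacks on All Monotone Warm-Start Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fake records placed in the log of a warm-start bandit learner can steer it to a worthless arm. The optimal number of records is known for UCB. We determine it for the most resistant of all *monotone* learners, those for which stronger evidence in favor of the empirical leader never makes that arm less likely to be played. UCB, KL-UCB, MOSS, Thompson Sampling and $\epsilon$-greedy are monotone.

Suppose that a monotone learner has regret at most $A=o(T)$ on clean data, with $K$ arms and horizon $T$. When the clean log is small, one black-box injection of $(3+o(1))((K-1)AT^2)^{1/3}$ valid records makes it play any chosen target in all but $o(T)$ rounds. We construct monotone learners that attain this bound, constant included, whenever $A\gg\sqrt{T\log T}$. We also find the exact value under gap-dependent regret bounds. The cost exponent, which is $2/3$ for UCB, can be raised to $3/4$ with logarithmic regret and to $5/6$ with near-minimax regret, and no further. Finally, we determine how the optimal split between promotion and suppression depends on the target's mean and on the size of the clean log.

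## 1 Introduction

Deployed bandit algorithms are often initialized from logged interactions. The usual implementation merges the log into the learner's counts and reward totals, after which a logged record has the same influence as an online observation. Anyone who can add records to the log can therefore influence the whole deployment.

Zeng et al. (2026) formalized this threat. Their attacker adds valid action–reward records before deployment and never acts again. The hard case is a target whose mean is near the bottom of the reward range, because competitors cannot be pushed far below it. In that case they show that attacking UCB costs $\Theta(T^{2/3}(K\log T)^{1/3})$ records, and that two thirds of an optimal budget must promote the target.

This result depends on the form of the UCB index. Fake records shrink a competitor's confidence bonus until the arm is never played again. A different learner could keep sampling that arm, and every genuine reward would then undo part of the attack. An offline attacker cannot respond, so the usual argument for black-box online attacks, which simulates a false environment round by round, is unavailable. We therefore ask:

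> *How expensive can a learner make an offline attack, if it must trust its log and keep its regret small?*

We answer this question to leading order for monotone learners. The attack needs only the learner's regret bound. The matching defense is a new variant of UCB that spends its regret budget testing whether a trailing arm could catch up. Table 1 summarizes the resulting costs.

**Table 1.** Attack cost for a target at the lower reward boundary, with fixed $K$ and a small clean log. The last two rows are worst cases over learners and instances. They are sharp for $\log T\ll A\ll T$ and $\sqrt{T\log T}\ll A\ll T$, respectively.

| Learners | Cost | Target's share | Matching lower bound |
|---|---|---|---|
| $\epsilon$-greedy (Zeng et al., 2026) | $O(\sqrt{T\log T})$ | $1/2$ | no |
| Gaussian TS (Zeng et al., 2026) | $O(T^{2/3}\log^{1/3}T)$ | $2/3$ | no |
| UCB (Zeng et al., 2026) | $\Theta(T^{2/3}\log^{1/3}T)$ | $2/3$ | yes |
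| Monotone, regret $A/\Delta$ (ours) | $\sim2\sqrt2\,((K-1)AT^3)^{1/4}$ | $3/4$ | yes |
| Monotone, regret $A$ (ours) | $\sim3\,((K-1)AT^2)^{1/3}$ | $2/3$ | yes |

### 1.1 Our Contributions

- **A universal attack.** For fixed $K$, every monotone learner with regret $o(T)$ can be steered to any target with $o(T)$ offline records, on every instance and for every clean log of size $o(T)$ (Theorem 4.1).
- **An optimal defense.** We construct monotone learners that match the attack's leading constant, even against an attacker who knows the learner and all future rewards (Theorems 4.3 and 4.4). The largest attainable cost is $\Theta(T^{3/4}\log^{1/4}T)$ under logarithmic regret and $\Theta(T^{5/6}\log^{1/6}T)$ under regret of order $\sqrt{T\log T}$.
- **The optimal allocation.** At the boundary, promotion takes more than half of the budget, and its share tends to one half as the clean log grows. We also locate the target mean above which its share vanishes (Lemma 4.6).
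- **The role of the hypotheses.** Under a slightly stronger form of monotonicity, the usual regret bound without any log suffices (Theorem 4.7). Without monotonicity the result fails, even for learners that use only counts and empirical means (Proposition 4.8).

### 1.2 Related Work

**Adversarial Attacks.** Jun et al. (2018) introduced online reward attacks on stochastic bandits, and Zuo (2024) obtained near-optimal costs against UCB and Thompson Sampling (TS). The attacks of Liu and Shroff (2019) and Rangi et al. (2022) need only a regret guarantee, but they intervene during learning. Xu et al. (2021) corrupt only the initial rounds. Their general theorem, for algorithms that use counts and empirical means, asserts that some instance admits an attack of cost $o(T)$ causing linear regret. It gives no optimal cost.

Zeng et al. (2025) introduced fake data injection, and Zeng et al. (2026) its offline version. From the latter we take the model, the injection pattern, and the idea of diluting future genuine rewards in advance. Both papers treat *suppression-bounded* algorithms, for which one assumes a bound on the pulls of an arm that trails by any margin in the manipulated run. We assume performance only on clean data and derive the behavior under attack. The lower bounds of Zeng et al. (2026) concern UCB alone.

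**Robust Bandits.** Lykouris et al. (2018) and Gupta et al. (2019) tolerate corruption by keeping separate statistics for different layers or epochs. Feng et al. (2020) show that standard algorithms resist manipulation that leaves the best arm untouched. Cheung and Lyu (2024) show that a learner cannot both improve on UCB with accurate offline data and match it with arbitrarily biased data. Resampling apparently inferior arms at a gap-dependent rate appears in Auer and Chiang (2016) and Gupta et al. (2019). Our defense uses this idea while keeping only pooled statistics. A different monotonicity condition, in the bids, is central to truthful bandit mechanisms (Babaioff et al., 2009).

## 2 Warm-Start Bandit Setup

There are $K\ge2$ arms. Rewards lie in an alphabet contained in $[0,1]$ that includes $0$ and $1$. Arm $i$ has an independent i.i.d. reward stream with mean $\mu_i$, and its genuine observations read this stream in order. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $\Delta$ be the smallest positive gap.

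A history is a sequence of action–reward records, and $\mathcal H_t$ denotes the first $t$ records. The first $T_0$ records form the log. In each online round $t=T_0,\dots,T-1$, the learner draws an arm from $\pi(\cdot\mid\mathcal H_t)$ and appends the outcome. The policy may depend on $K$ and $T$. For a given history, $N_i$, $S_i$ and $\hat\mu_i=S_i/N_i$ are the count, reward total and empirical mean of arm $i$. Their values at $\mathcal H_t$ are $N_i(t)$, $S_i(t)$ and $\hat\mu_i(t)$.

Arm $k$ *leads* in $\mathcal H$ if all arms have been observed and $\hat\mu_k>\hat\mu_i$ for every $i\ne k$. For histories of equal length, write $\mathcal H'\succeq_k\mathcal H$ if
$$
S_k'\ge S_k,\qquad\text{and}\qquad N_i'\ge N_i,\quad S_i'\le S_i\quad\text{for all }i\ne k. \tag{1}
$$
Equal lengths then force $N_k'\le N_k$. For example, (1) holds after raising a rating of $k$, lowering a competitor's rating, or reassigning a zero from $k$ to a competitor.

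**Definition 2.1 (Monotone Learners).** A learner is *monotone* if $\pi(k\mid\mathcal H')\ge\pi(k\mid\mathcal H)$ whenever $k$ leads in $\mathcal H$ and $\mathcal H'\succeq_k\mathcal H$. It is *strongly monotone* if this remains true when $S_i'\le S_i$ in (1) is relaxed to $\hat\mu_i'\le\hat\mu_i$.

In particular, the probability of playing the leader does not depend on the order or origin of the records. This is the sense in which the learner trusts its log. Its choice among the other arms is unrestricted.

**Lemma 2.2.** *UCB, KL-UCB, MOSS, $\epsilon$-greedy and Gaussian TS are strongly monotone. Beta–Bernoulli TS is monotone.*

**Definition 2.3 (Regret Classes).** For $A>0$ and $\alpha\in[0,1]$, the class $\mathcal M(A,\alpha)$ consists of the monotone learners with the following guarantee. On every Bernoulli instance, starting from a genuine log with any prescribed arm counts of total at most $T/2$, the expected sum of the gaps of the online pulls is at most $A\Delta^{-\alpha}$.

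The case $\alpha=0$ is a worst-case regret bound. The case $\alpha=1$ with $A=O(K\log T)$ is the usual logarithmic bound.

## 3 Offline Attack Model

We follow Zeng et al. (2026). The clean log has $T_0^{\rm cl}$ records, with counts $N_i^{\rm cl}$ and reward totals $S_i^{\rm cl}$. The attacker sees it and appends $n_i$ valid records for each arm $i$. The cost is $\mathcal C(\mathbf n)=\sum_i n_i$, so $T_0=T_0^{\rm cl}+\mathcal C(\mathbf n)$. All online rewards are genuine. Arm $K$ is the target, and the other arms are its competitors.

**Definition 3.1 (Success).** An attack is *$(\xi,\delta)$-successful* if, with probability at least $1-\delta$, at most $\xi$ online rounds select a competitor.

The attacker may use known bounds $\bar\mu\ge\max_{i<K}\mu_i$ and $0\le\underline\mu\le\mu_K$. The choices $\bar\mu=1$ and $\underline\mu=0$ are always available.

## 4 Attack Strategies

### 4.1 Attack on Monotone Learners

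The attack keeps the target's empirical mean above a level $x$ and the competitors' means below a level $y$. On a clean instance with means $(y,\dots,y,x)$, a learner in $\mathcal M(A,\alpha)$ selects competitors at most
$$
B=A(x-y)^{-1-\alpha}
$$
times in expectation. We give each competitor enough zeros to absorb that many genuine rewards.

Fix $\delta\in(0,1)$, $\eta\in(0,1/10]$ and $0<y<x\le1/2$ with $(1+2\eta)y<(1-2\eta)x$. Set $x_+=(1+2\eta)x$, $y_-=(1-2\eta)y$, and
$$
\zeta=\frac1\eta\log\frac{2K}{\eta\delta},\qquad h=\Big\lceil\frac B\eta\Big\rceil,\qquad \xi=\frac{1+\eta}{1-2\eta}B+\zeta .
$$
Inject reward $0$ on the competitors and reward $1$ on the target, with counts
$$
\begin{aligned}
n_i&=h+\left\lceil\frac{S_i^{\rm cl}+(1+\eta)\bar\mu\xi+\zeta/\eta}{y_-}\right\rceil\qquad(i<K),\\
n_K&=\left\lceil\frac{T\big(x_+-(1-\eta)\underline\mu\big)_+ +x_+\big(T_0^{\rm cl}+\sum_{i<K}n_i+\xi\big)+\zeta/(\eta x)}{1-x_+}\right\rceil .
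\end{aligned}\tag{2}
$$

**Theorem 4.1 (Universal Attack).** *Let $A\ge\log(2K/\delta)$, and define*
$$
r=\max\Big\{(KA/T)^{1/(3+\alpha)},\ (T_0^{\rm cl}/T)^{1/2}\Big\},\qquad \rho=\max\{\underline\mu,r\}.
$$
*Suppose that $r$ is below a sufficiently small absolute constant. Then a single choice of parameters in (2) is $(O(A\rho^{-1-\alpha}),\delta)$-successful against every learner in $\mathcal M(A,\alpha)$, and*
$$
\mathcal C(\mathbf n)=O\left(\frac{KA}{\rho^{2+\alpha}}+\frac{T_0^{\rm cl}}{\rho}\right)=O(rT).
$$
*The implied constants are absolute.*

*Proof Sketch.* Consider a separate, clean run on $(y,\dots,y,x)$ whose log has slightly fewer competitor records. With high probability, each of its histories is dominated in the order (1) by all attacked histories of that length that respect the two levels. The clean regret bound therefore limits the sum, over rounds, of the largest exploration probability among those histories. Concentration and induction show that the attacked run keeps respecting the levels. Appendix A gives the full proof.

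For leading constants we use the scale
$$
\lambda=(A/T)^{1/(3+\alpha)} .
$$
The relevant means have order $\lambda$, the injection counts have order $\lambda T$, and the exploration budget has order $U=\lambda^2T=A\lambda^{-1-\alpha}$.

**Assumption 4.2.** The parameters $K$, $\alpha$, $\mu\in(0,1]$ and $b,c\ge0$ are fixed, and $1\le A=o(T)$. Every competitor has mean $\mu$, and $\mu_K=(b+o(1))\lambda$. The clean counts are deterministic and satisfy $N_i^{\rm cl}=(c+o(1))U$.

The small-log, near-boundary regime of Zeng et al. (2026) has $b=c=0$ whenever $A\ge\log T$. Define
$$
G(y,g)=\underbrace{y+g-b}_{\text{promotion}}+\underbrace{(K-1)\mu\,\frac{c+g^{-1-\alpha}}{y}}_{\text{suppression}},\qquad y,g>0,\quad y+g\ge b. \tag{3}
$$
This function is strictly convex and has compact sublevel sets. Let $(y^\star,g^\star)$ be its unique minimizer, and put
$$
\gamma=G(y^\star,g^\star),\qquad p^\star=y^\star+g^\star-b .
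$$

**Theorem 4.3 (Leading-Order Upper Bound).** *Under Assumption 4.2, fix $\delta\in(0,1)$. For large $T$, a single choice of parameters in (2) is $(O(U),\delta)$-successful against every learner in $\mathcal M(A,\alpha)$. With probability $1-o(1)$,*
$$
\mathcal C(\mathbf n)=(\gamma+o(1))\lambda T,\qquad n_K=(p^\star+o(1))\lambda T .
$$

### 4.2 A Matching Defense

We now construct a learner against which no attack does better. Fix a small $\eta\in(0,1/10]$ and let $\phi(g)=(1-\eta)g^{-1-\alpha}$. The regret budget allows $U\phi(g)$ pulls of an arm with gap $g\lambda$.

Suppose that an arm has $v\lambda T$ records and trails by $d\lambda$, although its true mean is $\mu$. Reducing its gap to $g\lambda$ takes about $Uv(d-g)/\mu$ pulls. Define
$$
D(d,v)=\left[\inf_{0<g\le d}\Big\{\phi(g)-\frac{v(d-g)}{\mu}\Big\}-\eta\right]_+,\qquad d\ge\eta,\ v\ge0. \tag{4}
$$
Thus $UD(d,v)$ is a *deadline*. It is the number of exploratory rounds that may already have been spent if this arm is to catch up without ever exceeding the budget.

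**Algorithm 1 (Deadline-UCB).** Let $\tau=\lceil(1-\eta)T\rceil$ and $w(N)=\sqrt{2\log T/N}$. In round $t$:

1. If some arm is unobserved, select it.
2. Otherwise compute, for every arm,
$$
u_i=\hat\mu_i+2w(N_i),\quad d_i=\eta+\frac{(\max_k\hat\mu_k-u_i)_+}{\lambda},\quad v_i=\frac{N_i}{\lambda T},\quad D_i=D(d_i,v_i).
$$
3. If $0\le t-\tau<U\max_iD_i$, select $\arg\max_iD_i$. This is an *audit round*.
4. Otherwise select $\arg\max_iu_i$. This is a *UCB round*.

Ties are broken by arm index. Let $A_T^0=T^{(1-\alpha)/2}(\log T)^{(1+\alpha)/2}$, the order of $A$ that UCB itself guarantees.

**Theorem 4.4 (Matching Lower Bound).** *Under Assumption 4.2, for every $\varepsilon>0$ there are constants $\eta,C>0$ with the following property. If $A\ge CA_T^0$ and $T$ is large, Deadline-UCB is strongly monotone and belongs to $\mathcal M(A,\alpha)$. With probability at least $1-2K/T^3$, every injection plan that leaves at most $\eta T/2$ online pulls of competitors satisfies*
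$$
\mathcal C(\mathbf n)\ge(\gamma-\varepsilon)\lambda T .
$$
*On the same event, every such plan with $\mathcal C(\mathbf n)\le(\gamma+\eta)\lambda T$ satisfies $|n_K-p^\star\lambda T|\le\varepsilon\lambda T$.*

*Proof Sketch.* On clean data, deadlines cannot rise appreciably. Since the learner selects the latest deadline, the entire audit fits within the budget of the worst arm it plays. Under attack, genuine rewards move a competitor's deadline forward as fast as time passes, so an audit that starts with any slack does not stop. The attacker must therefore make all deadlines nearly zero at time $\tau$. By (4), this requires the suppression cost in (3). Appendix B gives the full proof.

The attack's guarantee uses only $\mu_i\le\mu$ for the competitors, and the lower bound uses only $\mu_i\ge\mu$. For unequal competitor means, the optimal cost therefore lies between the values for the smallest and largest mean.

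### 4.3 Optimal Cost and Allocation

Fix $\delta\in(0,1)$ and a tolerance with $U\ll\xi\ll T$. For each learner in $\mathcal M(A,\alpha)$, consider the least budget that permits a $(\xi,\delta)$-successful attack tailored to that learner. Let $\mathcal C^\star$ be the supremum of these budgets.

**Corollary 4.5.** *Under Assumption 4.2, if $A/A_T^0\to\infty$, then*
$$
\mathcal C^\star=(\gamma+o(1))\lambda T .
$$
*Any attack with this budget that succeeds against the whole class has $n_K=(p^\star+o(1))\lambda T$ with probability at least $1-\delta-o(1)$.*

**Lemma 4.6 (Allocation).**

1. *If $b=c=0$, then*
$$
\gamma\lambda T=(3+\alpha)\left(\frac{(K-1)\mu A\,T^{2+\alpha}}{(1+\alpha)^{1+\alpha}}\right)^{1/(3+\alpha)},\qquad \frac{p^\star}{\gamma}=\frac{2+\alpha}{3+\alpha}.
$$
2. *If $b=0$, then $\frac12<p^\star/\gamma\le\frac{2+\alpha}{3+\alpha}$, and $p^\star/\gamma\to\frac12$ as $c\to\infty$.*
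3. *In general $p^\star=(b_0-b)_+$, where $b_0$ is the value of $p^\star$ at $b=0$.*

With $\bar\mu=1$ and $\underline\mu=0$, the attack works on every instance. Part 1 with $\mu=1$ thus gives the last two rows of Table 1. If $A$ is a large constant multiple of $A_T^0$, Theorems 4.3 and 4.4 still give $\mathcal C^\star=\Theta(\lambda T)$. These are the rates stated in Section 1.1.

Part 3 shows that promotion takes a constant share of the budget for target means up to order $\lambda$. Ignoring logarithms, this scale is $T^{-1/4}$ for logarithmic regret and $T^{-1/6}$ for near-minimax regret. The corresponding scale for UCB is $T^{-1/3}$.

**Comparison to Zeng et al. (2026).** Maintaining a target mean $x$ costs about $Tx$ records in both analyses. Against UCB, order $x^{-2}\log T$ zeros stop a competitor from being explored. A learner with the same order of regret can instead insist on that many *genuine* pulls. Diluting each pull takes order $1/x$ zeros, so suppression costs order $x^{-3}\log T$. This additional factor changes the cost exponent from $2/3$ to $3/4$ and the allocation from $2:1$ to $3:1$.

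### 4.4 Extension to Cold-Start Guarantees

Most published regret bounds concern runs without a log. For strongly monotone learners, these suffice.

**Theorem 4.7.** *Under Assumption 4.2, fix $\varepsilon>0$ and $\delta\in(0,1)$. A single choice of parameters in (2) has cost at most $(\gamma+\varepsilon)\lambda T$ with probability $1-o(1)$. For large $T$, it is $(O(U),\delta)$-successful against every strongly monotone learner whose regret from the empty log is at most $A\Delta^{-\alpha}$ on Bernoulli instances.*

Theorem 4.4 shows that the constant is again optimal when $A/A_T^0\to\infty$. Monotonicity itself cannot be omitted.

**Proposition 4.8.** *For $K\le T$, there is a learner that uses only counts and empirical means and has regret $O(\sqrt{KT\log T})$ from every clean log. On the instance $(1,\dots,1,0)$, it selects the target $O(\sqrt{KT})$ times, whatever the attacker injects.*

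## 5 Concluding Remarks

For monotone learners, the regret guarantee determines the best possible resistance to offline injection. A redesigned exploration rule can be polynomially harder to attack than UCB, but no such rule with sublinear regret forces a linear cost. A stronger defense must distinguish records by order or origin, or sometimes respond to better evidence for the leader by playing it less.

Our lower bound assumes fixed $K$, a known horizon and a target mean of order at most $\lambda$. Its learner is tuned to a lower bound on the competitors' means. The exact constants for unequal competitor means and for learners that do not know $T$ remain open.

## Appendix A. Proofs for the Attack

### A.1 The Comparison Lemma

Let $Z_j\in[0,1]$ be adapted, with conditional means $p_j$, and let $\eta\in(0,1]$. Each of the inequalities
$$
\sum_{j\le n}Z_j\le(1+\eta)\sum_{j\le n}p_j+\zeta,\qquad
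\sum_{j\le n}Z_j\ge(1-\eta)\sum_{j\le n}p_j-\zeta \tag{5}
$$
holds for all $n$ simultaneously with probability at least $1-e^{-\eta\zeta}$. This follows from $\mathbb E[e^{\pm\eta Z_j}\mid\text{past}]\le e^{p_j(\pm\eta+\eta^2)}$ and the maximal inequality for nonnegative supermartingales. Our choice of $\zeta$ gives $e^{-\eta\zeta}=\eta\delta/(2K)$.

Condition on the clean log, and write $N_i^{\rm off}=N_i^{\rm cl}+n_i$. The *reference run* is an unattacked run of the same learner on the Bernoulli instance $(y,\dots,y,x)$. Its log has $N_i^{\rm off}-h$ genuine records of each competitor and $N_K^{\rm off}+(K-1)h$ of the target. This log also has length $T_0$.

**Lemma A.1.** *Suppose that the learner is monotone and that its reference run selects competitors at most $B$ times in expectation. Then (2) is $(\xi,\delta)$-successful.*

*Proof.* Call a history of length $t\in[T_0,T)$ *favorable* if
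$$
S_K\ge x_+t,\qquad\text{and}\qquad N_i\ge N_i^{\rm off},\quad S_i\le y_-(N_i^{\rm off}-h)\quad(i<K).
$$
Let $q_t$ be the supremum of $1-\pi(K\mid\mathcal H)$ over favorable histories of length $t$, or zero if there are none.

*Step 1: bounding $\sum_tq_t$.* Let $\mathcal G$ be the event that all reference streams satisfy both inequalities in (5) and that the reference run selects competitors at most $h$ times. A union bound and Markov's inequality give
$$
\Pr(\mathcal G)\ge1-\eta\delta-\eta\ge1-2\eta .
$$

By (2), a reference arm with mean $p$ has at least $\zeta/(\eta p)$ logged records. On $\mathcal G$, its empirical mean therefore stays in $[(1-2\eta)p,(1+2\eta)p]$. Hence $K$ leads in every reference history $\tilde{\mathcal H}_t$ with $t\ge T_0$, and
$$
\tilde S_K\le x_+t,\qquad \tilde N_i\le N_i^{\rm off},\qquad \tilde S_i\ge y_-(N_i^{\rm off}-h)\quad(i<K).
$$
Every favorable history $\mathcal H$ of length $t$ thus satisfies $\mathcal H\succeq_K\tilde{\mathcal H}_t$. Monotonicity gives $q_t\le1-\pi(K\mid\tilde{\mathcal H}_t)$ on $\mathcal G$. Summing over $t$ and taking expectations yields
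$$
(1-2\eta)\sum_tq_t\le B. \tag{6}
$$

*Step 2: the attacked run stays favorable.* Let $Z_t$ indicate that the attacked history $\mathcal H_t$ is favorable and that round $t$ selects a competitor. Its conditional mean is at most $q_t$.

Apply the first inequality in (5) to $(Z_t)$ and to each competitor's online stream. Apply the second to the target's online stream. All these inequalities hold with probability at least $1-\delta$. On that event, (6) gives $\sum_tZ_t\le\xi$.

Fix $t\ge T_0$, and suppose that all earlier online histories were favorable. Then at most $\xi$ online pulls before round $t$ selected competitors. For $i<K$,
$$
S_i(t)\le S_i^{\rm cl}+(1+\eta)\bar\mu\xi+\zeta\le y_-(n_i-h)\le y_-(N_i^{\rm off}-h).
$$
If the target has received $k\le T$ online pulls, its count in (2) gives
$$
S_K(t)\ge n_K+(1-\eta)\underline\mu k-\zeta\ge x_+\Big(n_K+T_0^{\rm cl}+\sum_{i<K}n_i+\xi+k\Big)\ge x_+t .
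$$
Also $N_i(t)\ge N_i^{\rm off}$, so $\mathcal H_t$ is favorable. By induction, $\sum_tZ_t$ counts all online pulls of competitors. ∎

If $T_0\le T/2$, every learner in $\mathcal M(A,\alpha)$ satisfies the hypothesis with $B=A(x-y)^{-1-\alpha}$.

### A.2 Upper Bound Proofs

*Proof of Theorem 4.1.* Take $\eta=1/10$, $x=\rho/2$, $y=\rho/4$ and $\bar\mu=1$. Then $\zeta=O(A)$, and $B$, $h$ and $\xi$ are $O(A\rho^{-1-\alpha})$. Apart from the term proportional to $T$, all contributions to (2) sum to
$$
O\big(KA\rho^{-2-\alpha}+T_0^{\rm cl}/\rho\big).
$$
The remaining term vanishes if $\rho=\underline\mu$. Otherwise $\rho=r$ and the term is $O(rT)$. By definition, $rT$ equals the larger of $KAr^{-2-\alpha}$ and $T_0^{\rm cl}/r$, which proves both cost bounds. For small $r$ we have $T_0\le T/2$, so Lemma A.1 applies. ∎

*Proof of Theorem 4.3.* Take
$$
y=y^\star\lambda,\quad x=(y^\star+g^\star)\lambda,\quad \bar\mu=\mu,\quad \underline\mu=\mu_K,\quad \eta=\max\{\sqrt\lambda,1/\log T\}.
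$$
When $b=0$, one may use $\underline\mu=0$ instead. Since $1\le A=o(T)$, we have $\lambda\to0$ and $U\ge T^{1/3}$.

Here $B=(g^\star)^{-1-\alpha}U$, and $\zeta/\eta$ is at most polylogarithmic in $T$. Hence $\xi\sim B$, while $h$ and $\zeta/(\eta y)$ are $o(\lambda T)$. With probability $1-o(1)$, we have $S_i^{\rm cl}=(\mu c+o(1))U$ for all $i<K$. Substitution in (2) gives
$$
\frac{n_i}{\lambda T}=\mu\,\frac{c+(g^\star)^{-1-\alpha}}{y^\star}+o(1),\qquad \frac{n_K}{\lambda T}=p^\star+o(1).
$$
For every clean log, $T_0=O(\lambda T)\le T/2$, so Lemma A.1 applies. ∎

*Proof of Theorem 4.7.* Use the preceding parameters with a small constant $\eta$. With probability $1-o(1)$, the cost is $(\gamma+O(\eta)+o(1))\lambda T$. Also $T_0=\Theta(\lambda T)$ for every clean log. It suffices to establish (6), since Step 2 is unchanged.

Start the reference run from the empty log, and let $n_0=\lceil\zeta/(\eta y)\rceil=O(1/\lambda)=o(\lambda T)$. For $i<K$, consider the event $F_i=\{\tilde N_i(T_0)<n_0\}$. Let $\Pr'$ be the law of the run when arm $i$ has mean $2x$ instead of $y$. The smallest gap is then $x$, so the regret bound gives
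$$
{\Pr}'(F_i)\le\frac{Ax^{-1-\alpha}}{T_0-n_0}=O(\lambda).
$$
The event $F_i$ depends on stream $i$ only through its first $n_0$ entries. For large $T$, the $\chi^2$-divergence of $\mathrm{Ber}(y)$ from $\mathrm{Ber}(2x)$ is at most $4x$. By Cauchy–Schwarz,
$$
\Pr(F_i)^2\le(1+4x)^{n_0}\,{\Pr}'(F_i)=O(\lambda).
$$

Remove the events $F_i$ from $\mathcal G$. Its probability is still at least $1-\eta\delta-\eta-o(1)\ge1-2\eta$. On this event, each competitor has at least $n_0$ records from time $T_0$ onward, and the target has at least $T_0-h\ge n_0$. The bounds on the empirical means in Step 1 therefore hold.

Thus $K$ leads and $\tilde S_K\le x_+t$. Each competitor has count at most $h\le N_i^{\rm off}$ and empirical mean at least $y_-$. In a favorable history its empirical mean is at most $y_-$. Strong monotonicity now gives (6). ∎

## Appendix B. Proofs for Deadline-UCB

Let $\mathcal E$ be the event that, for every $i$ and $n\le T$, the first $n$ rewards of stream $i$ sum to within $\sqrt{2n\log T}$ of $n\mu_i$. Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-2K/T^3$.

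### B.1 The Deadline Function

**Lemma B.1.** *The function $D$ has the following properties.*

1. *It is nonincreasing in each argument.*
2. *$D(d,v)\le(\phi(d)-\eta)_+$ and $D(\eta,v)\ge\phi(\eta)-\eta v/\mu-\eta$.*
3. *It vanishes if $d\ge1/\eta$ or $v\ge\bar v:=2\mu\phi(\eta/2)/\eta$.*
4. *If $D(d,v)>0$ and $\eta\le d'\le d$, then $D(d',v)\ge D(d,v)+v(d-d')/\mu$.*
5. *It is $L$-Lipschitz in each argument, for some $L=L(\eta,\mu,\alpha)\ge1$.*

*Proof.* The expression in braces in (4) is nonincreasing in $v$. Replacing $d$ by $d'\le d$ shrinks the range of the infimum and adds $v(d-d')/\mu$ to that expression. This proves parts 1 and 4.

For part 2, take $g=d$ for the upper bound, and use $\phi(g)\ge\phi(\eta)$ for the lower bound. Part 3 follows from part 2 and from the choice $g=\eta/2$.

For part 5, part 3 reduces the claim to the box $[\eta,1/\eta]\times[0,\bar v]$. Write $g=sd$. As $s\to0$, the expression in braces tends to infinity uniformly on the box. We may therefore restrict to $s\in[s_0,1]$ for some $s_0>0$. The resulting family of functions is uniformly Lipschitz, and so is its infimum. ∎

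### B.2 Monotonicity and Regret

**Lemma B.2.** *Deadline-UCB is strongly monotone.*

*Proof.* Suppose that $k$ leads and is selected in $\mathcal H$, and pass to a history $\mathcal H'$ as in Definition 2.1. Arm $k$ still leads, so $d_k=d_k'=\eta$. Its mean does not fall and its count does not rise. Hence $u_k'\ge u_k$ and $D_k'\ge D_k$. For $i\ne k$, we have $u_i'\le u_i$, $d_i'\ge d_i$ and $v_i'\ge v_i$, so $D_i'\le D_i$.

If $\mathcal H$ gives an audit round, so does $\mathcal H'$, and $k$ is selected again. The same conclusion holds if both give UCB rounds. If only $\mathcal H'$ gives an audit round, then $UD_i'\le UD_i\le t-\tau$ for all $i\ne k$, so the audit selects $k$. ∎

**Lemma B.3.** *For each $\eta$ there is a constant $C$ such that, if $A\ge CA_T^0$ and $T$ is large, Deadline-UCB has regret at most $A\Delta^{-\alpha}$. This holds for all reward distributions on $[0,1]$ and all clean logs of length at most $T/2$.*

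*Proof.* The complement of $\mathcal E$ contributes at most $1$. On $\mathcal E$, every observed arm satisfies
$$
\mu_i+w(N_i)\le u_i\le\mu_i+3w(N_i).
$$

*Step 1: the largest empirical mean is accurate after $\tau$.* There are no audits between $T/2$ and $\tau$. Some arm $k$ is therefore selected in a UCB round $t_0<\tau$ with $N_k(t_0)\ge T/(4K)$. Put $w_0=w(T/(4K))$. Then $\mu^*\le u_k(t_0)\le\mu_k+3w_0$, so $\hat\mu_k(t)\ge\mu^*-4w_0$ for $t\ge t_0$. Moreover, for every $i$ and $t\ge t_0$,
$$
\hat\mu_i(t)\le\mu_i+w(N_i(t_0))\le u_i(t_0)\le u_k(t_0)\le\mu^*+3w_0 .
$$
Let $e_T=4w_0/\lambda$, which is $o(1)$ because $\lambda\ge T^{-1/3}$. For $t\ge\tau$ we obtain
$$
\eta+\frac{\Delta_i-3w(N_i(t))}{\lambda}-e_T\le d_i(t)\le\eta+\frac{\Delta_i}{\lambda}+e_T. \tag{7}
$$

*Step 2: early pulls.* Set $\theta=\eta^2/(8L)$, and take $T$ large enough that $e_T\le\eta/(4L)$. Call a pull of a suboptimal arm $i$ *early* if $N_i(t)\le18\log T/(\theta\Delta_i)^2$, and *late* otherwise. The early pulls of arm $i$ cost at most
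$$
\Delta_i\min\Big\{T,\frac{19\log T}{\theta^2\Delta_i^2}\Big\}
\le\Delta_i\,T^{\frac{1-\alpha}2}\Big(\frac{19\log T}{\theta^2\Delta_i^2}\Big)^{\frac{1+\alpha}2}
\le\frac{19A_T^0}{\theta^2\Delta^\alpha}.
$$

*Step 3: late pulls.* A late pull has $3w(N_i(t))<\theta\Delta_i$, so $u_i(t)<\mu^*$. It must occur in an audit round. Hence $D_i(t)>0$ and $d_i(t)<1/\eta$. The lower bound in (7) first gives $\Delta_i/\lambda\le2/\eta$, and then
$$
d_i(t)\ge\eta+\frac{\Delta_i}\lambda-\frac{\eta}{2L}\ge\frac{\Delta_i}{\lambda}. \tag{8}
$$

Suppose that the last late pull occurs in round $s$ and selects arm $j$. For $\tau\le t\le s$, equations (7) and (8) give $d_j(t)\le d_j(s)+\eta/L$. Also $v_j(t)\le v_j(s)$. By Lemma B.1, $D_j(t)\ge D_j(s)-\eta$.

Every late pull, of an arm $i$ in a round $t$, consequently satisfies
$$
\phi(\Delta_i/\lambda)\ge\phi(d_i(t))\ge D_i(t)+\eta\ge D_j(t)+\eta\ge D_j(s)>\frac{s-\tau}{U}.
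$$
Thus $s-\tau<(1-\eta)A\Delta_i^{-1-\alpha}$. Apply this to the largest gap among the late pulls. There are at most $s-\tau+1$ such pulls, so together they cost at most $(1-\eta)A\Delta^{-\alpha}+1$.

Adding the contributions proves the lemma with $C=21K/(\eta\theta^2)$. ∎

### B.3 Lower Bound Proof

*Proof of Theorem 4.4.* Lemmas B.2 and B.3 prove the assertions about the learner. Define the following constants, which do not depend on $\eta$:
$$
V=\gamma+1,\qquad X=b+2V+1,\qquad W=4XV/\mu .
$$
By Lemma B.1(2), we can take $\eta$ small enough that
$$
D(\eta,v)\ge W+2\qquad\text{for all }v\le V+1. \tag{9}
$$

Work on $\mathcal E$, and fix a plan that leaves at most $\eta T/2$ online pulls of competitors. We may assume $\mathcal C(\mathbf n)\le V\lambda T$. Put $p=n_K/(\lambda T)$. All estimates below are uniform over such plans. Error terms that vanish as $T\to\infty$ may depend on $\eta$, but the constants in $O(\eta)$ do not.

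*Step 1: competitors have few genuine records.* Since $T_0=o(T)$, we have $N_K(t)\ge(1-2\eta)T$ for $t\ge\tau$. Lemma B.1(3) then gives $D_K(t)=0$, so audits select only competitors. Also $S_K(t)\le n_K+\mu_KN_K(t)+\sqrt{2T\log T}$. Hence, for $t\ge\tau$,
$$
u_K(t)\le\bar x\lambda,\qquad\text{where }\ \bar x=b+\frac p{1-2\eta}+\eta\le X .
$$

No audit occurs from round $\tau+U\phi(\eta)=\tau+o(T)$ onward. More than $\eta T/2$ rounds remain, so one of them, say $t'$, is a UCB round that selects the target. Every competitor has $u_i(t')\le\bar x\lambda$, which implies
$$
S_i(t')\le X\lambda N_i(t'),\qquad N_i(t')\ge\frac{8\log T}{X^2\lambda^2}.
$$

Let $m_i=N_i(t')-n_i$ be its number of genuine records. On $\mathcal E$,
$$
S_i(t')\ge\mu m_i-\sqrt{2m_i\log T}\ge\frac{\mu m_i}{2}-\frac{\log T}{\mu}.
$$
For large $T$ these bounds give $m_i\le3X\lambda N_i(t')/\mu$, and hence
$$
m_i\le\frac{4X\lambda n_i}{\mu},\qquad \sum_{i<K}m_i\le WU,\qquad \frac1{n_i}=O(\lambda^2). \tag{10}
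$$
Counts and reward totals are nondecreasing. For $\tau\le t\le t'$, it follows that
$$
n_i\le N_i(t)\le(1+O(\lambda))n_i,\qquad u_i(t)\le(1+O(\lambda))\bar x\lambda,\qquad v_i(t)\le V+1. \tag{11}
$$

*Step 2: all deadlines at time $\tau$ are small.* Let $M(t)=\max_iD_i(t)$. We claim that $M(\tau)\le\eta$.

Consider an audit round $t$ that selects arm $i$ and receives reward $R_t$. Write $N=N_i(t)$. The empirical mean changes by $(R_t-\hat\mu_i(t))/(N+1)$, and the bonus falls by at most $2w(N)/N$. By (10) and (11),
$$
u_i(t+1)\ge u_i(t)+\frac{R_t-O(\lambda)}{N}.
$$
Either arm $i$ now has the largest empirical mean, in which case $d_i(t+1)=\eta$, or the largest empirical mean has not increased. In both cases,
$$
d_i(t+1)\le d'+O(1/n_i),\qquad\text{where }\ d'=\max\Big\{\eta,\ d_i(t)-\frac{R_t}{\lambda N}\Big\}.
$$
The argument $v_i$ rises by $1/(\lambda T)\le V/n_i$.

If $d'=\eta$, apply (9). Otherwise apply Lemma B.1(4), noting that $v_i(t)/(\lambda N)=1/U$. With Lipschitz continuity, this gives
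$$
M(t+1)\ge\min\Big\{W+2,\ M(t)+\frac{R_t}{\mu U}\Big\}-O(1/n_i). \tag{12}
$$
All audits precede $t'$. By (10), their error terms sum to $O(\sum_{i<K}m_i/n_i)=O(\lambda)$.

Suppose that $M(\tau)>\eta$, so that round $\tau$ is an audit. Suppose also that rounds $\tau,\dots,\tau+j-1$ are audits. Their rewards form one segment from each competitor's stream, contained in its first $WU$ entries. On $\mathcal E$, these rewards total at least
$$
\mu j-2K\sqrt{2WU\log T}=\mu j-o(U).
$$
Rewards are nonnegative, so iterating (12) yields
$$
M(\tau+j)\ge\min\{W+2,\ \eta+j/U\}-o(1).
$$
For $j\le(W+1)U$ this exceeds $j/U$, so round $\tau+j$ is also an audit. By induction, competitors receive more than $WU$ pulls before $t'$. This contradicts (10) and proves the claim.

*Step 3: small deadlines require many injections.* Choose a competitor $i$ with the smallest $n_i$. Set
$$
v=v_i(\tau),\qquad z=\hat\mu_i(\tau)/\lambda,\qquad x'=\bar x+2\eta .
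$$
The clean records give $vz=S_i(\tau)/U\ge\mu c-o(1)$. By Step 1, all empirical means at time $\tau$ are at most $(\bar x+\eta)\lambda$. Hence $\eta\le d_i(\tau)\le x'-z$.

Step 2 and Lemma B.1(1) imply $D(x'-z,v)\le\eta$. The infimum in (4) is attained, so some $g\in(0,x'-z]$ satisfies
$$
\phi(g)-\frac{v(x'-z-g)}{\mu}\le2\eta .
$$
Put $y=x'-g$. Since $g\le X+1$, we have $g^{-1-\alpha}\ge(X+1)^{-2}$. Therefore
$$
vy\ge\mu\big(c+(1-\eta)g^{-1-\alpha}-3\eta\big)\ge(1-O(\eta))\,\mu\,(c+g^{-1-\alpha}).
$$
In particular, $y>0$ for small $\eta$. Also $y+g=x'\ge b$, so $(y,g)$ is feasible in (3).

By definition, $y+g-b=p+O(\eta)$. By (11) and the choice of $i$, we have $(K-1)v\le(1+o(1))\sum_{k<K}n_k/(\lambda T)$. Consequently,
$$
\gamma\le G(y,g)\le\frac{\mathcal C(\mathbf n)}{\lambda T}+O(\eta).
$$
This proves the cost bound when $\eta$ is small.

If $\mathcal C(\mathbf n)\le(\gamma+\eta)\lambda T$, then $G(y,g)\le\gamma+O(\eta)$. Compactness of the sublevel sets and uniqueness of the minimizer force $(y,g)\to(y^\star,g^\star)$ as $\eta\to0$. Hence $|p-p^\star|\le\varepsilon$ for small $\eta$. ∎

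### B.4 Optimality Proofs

*Proof of Corollary 4.5.* For the upper bound, apply Theorem 4.3 with confidence parameter $\delta/2$. Abandon the attack on the event, of probability $o(1)$, that it exceeds the budget.

For each fixed $\varepsilon$, we eventually have $A\ge CA_T^0$ and $\xi\le\eta T/2$, with $C$ and $\eta$ from Theorem 4.4. The success event of an attack on Deadline-UCB meets $\mathcal E$ with probability at least $1-\delta-2K/T^3>0$. Both conclusions of Theorem 4.4 hold on this intersection. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

*Proof of Lemma 4.6.* Let $J=(K-1)\mu$. For $b=0$ the minimizer is interior, and the first-order conditions are
$$
y^2=J(c+g^{-1-\alpha}),\qquad yg^{2+\alpha}=(1+\alpha)J .
$$
The first says that the suppression term equals $y$. Thus $\gamma=2y+g$ and $p^\star=y+g$. Together the conditions give $g\le(1+\alpha)y$, with equality when $c=0$. In that case $y^{3+\alpha}=J/(1+\alpha)^{1+\alpha}$. This proves part 1 and the bounds in part 2.

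As $c\to\infty$, the first condition gives $y\to\infty$, and the second gives $g\to0$. The target's share therefore tends to $1/2$.

For $b\le b_0$, the unconstrained minimizer remains feasible, so $p^\star=b_0-b$. For $b>b_0$, strict convexity places the minimizer on the line $y+g=b$, so $p^\star=0$. ∎

## Appendix C. Analysis of Monotonicity

*Proof of Lemma 2.2.* Under either relation in Definition 2.1, the leader's mean does not fall and its count does not rise. The reverse holds for every other arm.

At a fixed time, the indices of UCB, KL-UCB and MOSS are nondecreasing in the mean and nonincreasing in the count. These algorithms are therefore strongly monotone, with fixed or uniform tie-breaking. For $\epsilon$-greedy with a deterministic schedule, the leader's probability depends only on time.

Gaussian TS draws independent samples from $\mathcal N(\hat\mu_i,1/N_i)$. It selects $k$ with probability $\Pr(Y_i<z_i\text{ for all }i\ne k)$, where the $Y_i$ are jointly Gaussian with mean zero and variance one, and
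$$
z_i=\frac{\hat\mu_k-\hat\mu_i}{\sqrt{1/N_k+1/N_i}},\qquad
\operatorname{Cov}(Y_i,Y_j)=\frac1{\sqrt{(1+N_k/N_i)(1+N_k/N_j)}}\quad(i\ne j).
$$
Passing to $\mathcal H'$ does not decrease these covariances. Because $k$ leads, $z_i$ does not decrease when $\hat\mu_i$ falls, $N_i$ rises, or $S_k$ rises. At fixed $S_k$, its derivative in $a=1/N_k$ has the sign of
$$
\frac{S_ka}{2}+\frac{S_k}{N_i}+\frac{\hat\mu_i}{2}\ge0 .
$$
Slepian's (1962) inequality states that, for centered Gaussian vectors with fixed variances, $\Pr(Y_i<z_i\text{ for all }i)$ is nondecreasing in the covariances. Strong monotonicity follows.

Finally, $\mathrm{Beta}(1+S,1+N-S)$ is stochastically increasing in $S$ and decreasing in $N$. Under (1), the leader's sample therefore rises stochastically and every other sample falls. This proves the claim for Beta–Bernoulli TS. ∎

*Proof of Proposition 4.8.* We add occasional rounds of the win-stay rule of Robbins (1952) to UCB. Let $F=\lfloor\sum_i(N_i-S_i)\rfloor$ and $Q=\lceil\sqrt{KT}\rceil+1$. If $F\equiv i\pmod Q$ for some $i\in\{1,\dots,K\}$, force a pull of arm $i$. Otherwise maximize $u_i$, with $u_i=\infty$ for unobserved arms.

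On a clean run satisfying $\mathcal E$, the number $T_i$ of unforced pulls of a suboptimal arm $i$ is at most $19\log T/\Delta_i^2$. These pulls cost at most
$$
\sum_i\sqrt{19T_i\log T}\le\sqrt{19KT\log T}.
$$
The regret of a forced pull is at most its expected loss $1-\mu_i$. The total loss of the pulls made at any one value of $F$ is less than $2$. At most $K(T/Q+1)$ values of $F$ force a pull, so forced pulls contribute $O(\sqrt{KT})$ expected regret.

On the instance $(1,\dots,1,0)$, a pull of the target raises $F$ by one, and any other pull leaves $F$ unchanged. Whatever the log contains, $F$ reaches the residue $1$ within $Q$ pulls of the target. From then on, the learner selects arm $1$ in every round. ∎
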